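# On the Certified Robustness of Ensemble Models at Every Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang et al. (2022) gave a sufficient condition and a necessary condition, in terms of gradients and confidence margins, for a weighted ensemble of $\beta$-smooth models to be robust. Their theorem concerns a noiseless ensemble. The ensemble that is certified in practice makes hard predictions under Gaussian noise of level $\sigma$, and it is linked to the theorem only by an unquantified approximation.

We prove sufficient and necessary conditions for the certified radius of this smoothed ensemble, at every $\sigma$ and with no dependence on the input dimension. The theorem of Yang et al., with its constants, is the limit $\sigma\to0$. We replace $\beta$-smoothness by a parameter that is never larger and is finite for ReLU networks. The leading constant of our error term is optimal.

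We then give two-sided conditions for arbitrary ensemble protocols, and explicit conditions for max-margin ensembles of any size, a case left open by Yang et al. The proofs rest on two dimension-free Gaussian analogues of Taylor's inequality.

## 1 Introduction

Small input perturbations can change the prediction of a neural network. Randomized smoothing (Cohen et al., 2019) rules out such changes within a certified radius, and the radius improves when the classifier being smoothed is an ensemble (Yang et al., 2022; Horváth et al., 2022).

Theorem 1 of Yang et al. explains this gain as follows. Let $h$ be the confidence margin of a weighted average of $\beta$-smooth models against a wrong class. Robustness at $x_0$ with radius $r$ holds if

$$r\|\nabla h(x_0)\|\le h(x_0)-\beta r^2\quad\text{for every wrong class,}\tag{1}$$

and it holds only if

$$r\|\nabla h(x_0)\|\le h(x_0)+\beta r^2\quad\text{for every wrong class.}\tag{2}$$

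Three obstacles separate this result from the certified ensemble.

1. Gaussian noise in $\mathbb R^d$ has length about $\sigma\sqrt d$, so Taylor expansion at a noisy input costs $\beta\sigma^2d$. Yang et al. instead analyze a softly smoothed surrogate, whose sufficient condition cannot hold once $r>\sigma/\sqrt2$.
2. ReLU networks have no finite $\beta$.
3. Apart from weighted averaging, the analysis reaches only the max-margin protocol with two base models.

We therefore ask: *Do gradient diversity and confidence margin determine the radius that randomized smoothing actually certifies? If they do, how should diversity be measured?*

**Technical Contributions.**

- We extend (1) and (2) to the certified radius at every noise level (Theorem 1). For two classes, the term $\beta r^2$ becomes at most $\beta(r^2+6\sigma^2)$ in every dimension. The base models need only be Lipschitz.
- We show that (1) and (2) follow as $\sigma\to0$, and that our coefficient of $r^2$ is optimal at every fixed $\sigma$ (Propositions 1 and 2).
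- We prove two-sided conditions for all ensemble protocols (Theorem 3). For max-margin ensembles we give explicit conditions for any number of base models (Theorem 5).
- We show that the norm of the expected gradient, the indicator used by Yang et al., governs the *true* radius of the smoothed ensemble (Corollary 1). Neither it nor the expected gradient norm governs the *certified* radius (Proposition 3).

**Related work.** The closest result after Yang et al. is due to Horváth et al. (2022), who attribute the ensemble gain to reduced margin variance. Their distribution-free bound is one-sided and uses Chebyshev's inequality. For a margin with mean $\mu$ and standard deviation $s\ll\mu$, it gives a radius of order $\sigma\sqrt{\log(\mu/s)}$. Their finer analysis assumes Gaussian margins, in which case the binary radius is $\sigma\mu/s$. We prove this linear relation from both sides, up to an explicit curvature term, with no distributional assumption.

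Han et al. (2024) approximate the probability of correct prediction by linearization. They bound the error for positive semidefinite quadratic margins under noise of variance $\sigma^2/d$. Singla and Feizi (2020) give curvature certificates without noise, and Petrov et al. (2023) study Lipschitz-type certificates of ensembles. Mohapatra et al. (2020) and Levine et al. (2020) derive tight certificates from the smoothed class probability and its gradient. They take that probability as given, whereas we determine it from the base models.

On the probabilistic side, our Theorem 2 has the form of Tusnády's inequality for the binomial law (see Carter and Pollard, 2004). The second-order Poincaré inequality of Chatterjee (2009) also shows that a small Hessian implies approximate normality. It needs only moments of the Hessian, but it involves the gradient norm, and its additive error does not resolve the tails that determine a radius.

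Our maximum principle for the probit function follows the method of Borell (2003) and Barthe and Huet (2009). Our coupling draws on martingale embeddings (Eldan et al., 2020), and we pass from couplings to tail estimates as in Fang and Koike (2023).

## 2 Characterizing Ensemble Robustness under Noise

### 2.1 Preliminaries

**Notations.** There are $C\ge2$ classes and $N$ base models $f_j:\mathbb R^d\to\Delta^C$ with values in the probability simplex. We assume throughout that they are Lipschitz. This is automatic if they are $\beta$-smooth, meaning that each coordinate has a $\beta$-Lipschitz gradient.

Write $f_j^{y/y'}=(f_j)_y-(f_j)_{y'}$. Fix an input $x_0$ with label $y_0$, and let $Z\sim\mathcal N(0,I_d)$ and $\varepsilon=\sigma Z$. Unmarked norms are Euclidean or operator norms, and $\operatorname{sd}$ denotes standard deviation. A classifier is *$r$-robust* if it predicts $y_0$ whenever $\|x-x_0\|<r$.

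**Ensemble Protocols.** The *Weighted Ensemble* (WE) predicts $\arg\max_y\sum_jw_jf_j(x)_y$, where $w_j\ge0$. We normalize $\sum_jw_j=1$ and denote its margins by
$$h_y=\sum_jw_jf_j^{y_0/y},\qquad y\ne y_0.$$
The *Max-Margin Ensemble* (MME) follows the base model with the largest gap between its two highest confidences. Ties are broken by any measurable rule.

**Randomized Smoothing.** The smoothed version of an ensemble $\mathcal M$ returns the most probable value of $\mathcal M(x+\varepsilon)$. This is the Ensemble-before-Smoothing strategy of Yang et al. Its *certified radius* is
$$R_\sigma=\sigma\,\Phi^{-1}\big(\Pr[\mathcal M(x_0+\varepsilon)=y_0]\big).$$
If $R_\sigma\ge r>0$, the smoothed ensemble is $r$-robust (Cohen et al., 2019).

**Definition 1 (Noise-Averaged Gradient Product).** Let $\varepsilon'$ be an independent copy of $\varepsilon$, and let $\varepsilon_t=t\varepsilon+\sqrt{1-t^2}\,\varepsilon'$. For Lipschitz functions $g,h$, set
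$$\langle\nabla g,\nabla h\rangle_\sigma=\int_0^1\mathbb E\,\langle\nabla g(x_0+\varepsilon),\nabla h(x_0+\varepsilon_t)\rangle\,dt,\qquad \|\nabla h\|_\sigma^2=\langle\nabla h,\nabla h\rangle_\sigma .$$

By the classical Gaussian covariance identity,
$$\langle\nabla g,\nabla h\rangle_\sigma=\sigma^{-2}\operatorname{Cov}\big(g(x_0+\varepsilon),h(x_0+\varepsilon)\big).\tag{3}$$
The product can therefore be estimated from confidence scores alone.

**Definition 2 (Smoothness at Noise Level $\sigma$).** For a bounded Lipschitz map $h:\mathbb R^d\to\mathbb R^K$, set
$$\omega_h(\tau)=\sup_{k,\;x,\;\|e\|=1,\;0<t\le\tau}\operatorname{sd}\big(\partial_eh_k(x+\sqrt t\,Z)\big),\qquad 
\beta_\sigma(h)=\frac1{\sigma^2}\Big(2\int_0^{\sigma^2}\omega_h(\tau)^2\,d\tau\Big)^{1/2}.$$

Both quantities are seminorms in $h$. If $h$ is $\beta$-smooth, the Gaussian Poincaré inequality gives $\omega_h(\tau)\le\beta\sqrt\tau$, so $\beta_\sigma(h)\le\beta$. If its coordinates are only $G$-Lipschitz, then $\beta_\sigma(h)\le\sqrt2\,G/\sigma$.

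### 2.2 Robustness Conditions for Weighted Ensembles

**Theorem 1 (Gradient and Margin Conditions at Every Noise Level).** *Let $\sigma,r>0$. For a WE, put*
$$\mu_y=\mathbb E\,h_y(x_0+\varepsilon),\qquad L_y=\beta_\sigma(h_y),\qquad r_+=\sqrt{r^2+2\sigma^2\ln(C-1)}.$$

- *(Sufficient Condition) We have $R_\sigma\ge r$, and so the smoothed ensemble is $r$-robust, if for every $y\ne y_0$,*
$$\Big\|\sum_jw_j\nabla f_j^{y_0/y}\Big\|_\sigma<\frac{\mu_y}{r_+}-\frac{L_y}2\Big(r_++\frac{6\sigma^2}{r_+}\Big).\tag{4}$$
- *(Necessary Condition) If $R_\sigma\ge r$, then for every $y\neq y_0$,*
$$\Big\|\sum_jw_j\nabla f_j^{y_0/y}\Big\|_\sigma\le\frac{\mu_y}{r}+\frac{L_y}2\Big(r+\frac{6\sigma^2}{r}\Big).\tag{5}$$

*If the base models are $\beta$-smooth, then $L_y/2\le\beta$.*

For $C=2$ and $0<R_\sigma<\infty$, the two conditions combine into
$$\big|\,\mu-R_\sigma\|\nabla h\|_\sigma\,\big|\le\tfrac L2\,(R_\sigma^2+6\sigma^2).$$

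The role that Taylor's inequality plays in (1) and (2) is taken by the following result, proved in Appendix B.

**Theorem 2 (Quantile Form of Taylor's Inequality).** *Let $h:\mathbb R^d\to\mathbb R$ be bounded and Lipschitz, and let $H=h(x_0+\varepsilon)$ have mean $\mu$ and standard deviation $s$. For every $z\in\mathbb R$,*
$$\Pr[H<\mu+sz-\Delta]\le\Phi(z)\le\Pr[H\le\mu+sz+\Delta],\qquad \Delta=\tfrac12\beta_\sigma(h)\,\sigma^2(z^2+6).$$

The next two propositions compare Theorem 1 with (1) and (2), and show that its main constant is sharp. All three results are proved in Appendix C.

**Proposition 1 (The Noiseless Limit).** *Let the base models be $\beta$-smooth with $\beta>0$, and let ties favor $y_0$, as in the proof of Yang et al. As $\sigma\to0$, we have $\mu_y\to h_y(x_0)$ and $\|\nabla h_y\|_\sigma\to\|\nabla h_y(x_0)\|$, and $\max(R_\sigma,0)$ tends to the robust radius of the noiseless WE. Consequently, Theorem 1 implies that (1) is sufficient and (2) is necessary.*

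**Proposition 2 (Tightness).** *Fix $\sigma>0$ and $|z|>1$. In neither inequality of Theorem 2 can $z^2+6$ be replaced by a number below $z^2-1$. Hence the coefficient $1/2$ of $L_yr$ in Theorem 1 is optimal in both conditions, already for $C=2$, even if $6$ is replaced by a larger constant.*

**Diversity and Ensemble Size.** The squared left side of (4) is
$$\sum_{i,j}w_iw_j\langle\nabla f_i^{y_0/y},\nabla f_j^{y_0/y}\rangle_\sigma .$$
It decreases as the gradients become less aligned under noise.

The parameter $L_y$ belongs to the ensemble margin, so diversity can reduce the error term as well. Fix $C$ and $\sigma$. If the $\mu_y$ stay above a positive constant, $\|\nabla h_y\|_\sigma=O(N^{-1/2})$ and $L_y=O(1/N)$, then (4) gives $R_\sigma=\Omega(\sqrt N)$. In comparison, (1) can never hold beyond $r=\beta^{-1/2}$, and Chebyshev's inequality with variance of order $1/N$ gives a radius of order $\sqrt{\log N}$.

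### 2.3 Robustness Conditions for Arbitrary Protocols

Now let $\mathcal M(x)=\Pi(h(x))$, where $h:\mathbb R^d\to\mathbb R^K$ is a bounded Lipschitz vector of scores and $\Pi:\mathbb R^K\to[C]$ is any measurable rule. Taking $h$ to list all $K=NC$ confidences covers MME, majority vote, medians and learned aggregators.

Let $\Gamma$ be the Gaussian vector with
$$\mathbb E\,\Gamma=\mathbb E\,h(x_0+\varepsilon),\qquad \operatorname{Cov}(\Gamma_k,\Gamma_l)=\sigma^2\langle\nabla h_k,\nabla h_l\rangle_\sigma .$$
Its law depends only on the mean confidences and on the Gram matrix of the gradients. For $\mathcal A=\Pi^{-1}(y_0)$, define
$$\mathcal A^{-\lambda}=\{p:\operatorname{dist}_\infty(p,\mathcal A^c)>\lambda\},\qquad \mathcal A^{+\lambda}=\{p:\operatorname{dist}_\infty(p,\mathcal A)\le\lambda\}.$$

**Theorem 3 (Conditions for Any Protocol).** *Let $\sigma,r>0$ and $\alpha\in(0,1)$, and put*
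$$\lambda=\tfrac12\beta_\sigma(h)\Big(r+4\sigma\sqrt K+\sigma\sqrt{2\ln(4/\alpha)}\Big)^2.$$

- *(Sufficient Condition) If $\Pr[\Gamma\notin\mathcal A^{-\lambda}]\le(1-\alpha)\Phi(-r/\sigma)$, then $R_\sigma\ge r$.*
- *(Necessary Condition) If $R_\sigma\ge r$, then $\Pr[\Gamma\notin\mathcal A^{+\lambda}]\le(1+\alpha)\Phi(-r/\sigma)$.*

Again $d$ does not appear, and the coefficient of $r^2$ is that of Taylor's inequality. The theorem follows from a coupling that allows any covariance matrix, including a singular one. Both results are proved in Appendix D.

**Theorem 4 (Vector Form of Taylor's Inequality).** *There is a coupling of $H\sim h(x_0+\varepsilon)$ and $\Gamma$ such that, for all $t\ge0$,*
$$\Pr\Big[\|H-\Gamma\|_\infty>\tfrac12\beta_\sigma(h)\,\sigma^2\,(t+4\sqrt K)^2\Big]\le2e^{-t^2/2}.$$

**Max-Margin Ensembles of Any Size.** Theorem 3 of Yang et al. treats MME for $N=2$. Its necessary condition also assumes that $y_0$ stays among the top two classes of each model throughout the ball. We give conditions with the same error term and with neither restriction.

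A *scenario* is a tuple $\mathsf s=(i,y,y_1,\dots,y_N)$ with $i\in[N]$ and $y,y_1,\dots,y_N\ne y_0$. Let $\mathcal H_{\mathsf s}$ be the convex hull of the functions
$$f_j^{y_0/y_j}+f_i^{y'/y},\qquad j\in[N],\ y'\ne y .$$

**Theorem 5 (Gradient and Margin Conditions for MME).** *Let the base models be $\beta$-smooth with $\beta>0$, and let $r>0$.*

- *(Sufficient Condition) The noiseless MME is $r$-robust if every $\mathcal H_{\mathsf s}$ contains a $g$ with $\|\nabla g(x_0)\|\le g(x_0)/r-2\beta r$.*
- *(Necessary Condition) If it is $r$-robust, then every $\mathcal H_{\mathsf s}$ contains a $g$ with $\|\nabla g(x_0)\|\le g(x_0)/r+2\beta r$.*

*Moreover, for Lipschitz base models and $\sigma>0$, we have $R_\sigma\ge r$ if every $\mathcal H_{\mathsf s}$ contains a $g$ that satisfies (4) in place of $h_y$, with $r_+^2=r^2+2\sigma^2\ln\big(N(C-1)^{N+1}\big)$.*

The proof is in Appendix E. For $N=2$, the choice $j=3-i$, $y'=y_0$ recovers the sufficient condition of Yang et al.

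### 2.4 Additional Properties: The True Radius

A smoothed ensemble may be robust beyond $R_\sigma$. Theorem 2 also controls its true radius, as we show in Appendix C.

**Corollary 1 (True Robustness of the Smoothed WE).** *Let $z_C=\Phi^{-1}\big(1-\frac1{2C-2}\big)$ and $\bar s_y=\sup_{\|x-x_0\|\le r}\operatorname{sd}(h_y(x+\varepsilon))$. Put*
$$\Delta_y=\tfrac12L_y\big(r^2+(z_C^2+6)\sigma^2\big)+z_C\,\bar s_y .$$

- *(Sufficient Condition) The smoothed WE is $r$-robust if $r\|\mathbb E\nabla h_y(x_0+\varepsilon)\|<\mu_y-\Delta_y$ for all $y\ne y_0$.*
- *(Necessary Condition) If it is $r$-robust, then $r\|\mathbb E\nabla h_y(x_0+\varepsilon)\|\le\mu_y+\Delta_y$ for all $y\ne y_0$.*

For $C=2$ we have $z_C=0$, and the error term is that of Theorem 1. The corollary quantifies the replacement of hard smoothing by soft smoothing in Equation (8) of Yang et al.

## 3 Implications for Diversity-Regularized Training

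Gaussian integration by parts and the Poincaré inequality give
$$\|\mathbb E\nabla h(x_0+\varepsilon)\|\le\|\nabla h\|_\sigma\le\big(\mathbb E\|\nabla h(x_0+\varepsilon)\|^2\big)^{1/2}.$$
The smoothed indicator of Yang et al. uses the left quantity, while their training loss penalizes gradient norms at noisy inputs. By the right inequality, a small mean-square gradient of the ensemble margin controls the left side of (4). However, neither of their two measures characterizes the certified radius.

**Proposition 3 (Other Diversity Measures Fail).** *Let $\sigma=1$, $x_0=0$ and $C=2$. There are sequences of margins $h$, rescaled to be $1$-smooth, for which as $d\to\infty$:*

1. *$\mathbb E\nabla h(Z)=0$ and $\mu\to\infty$, but $R_\sigma\to0$;*
2. *$\mathbb E\|\nabla h(Z)\|\to\infty$ and $\mu=1$, but $R_\sigma\to\infty$.*

Thus, for any dimension-free constants, the first measure invalidates (4) and the second invalidates (5). The proof is in Appendix C.

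## 4 Conclusion

Confidence margin and noise-averaged gradient diversity determine the certified radius of an ensemble up to a dimension-free curvature term. This holds at every noise level, and the conditions of Yang et al. are the noiseless limit.

Our results describe the radius $R_\sigma$ and do not change how it is computed. Like $\beta$, the parameter $\beta_\sigma$ is a global quantity that must be bounded separately. We do not claim that the constant $6$ or the dependence on $K$ is optimal, and we report no experiments.

---

Appendix A collects the tools. Appendix B proves Theorem 2, and Appendix C derives the results on weighted ensembles. Appendix D proves Theorems 3 and 4, and Appendix E proves Theorem 5.

## A Background and Auxiliary Functions

We use the following standard facts.

**(F1)** If $g$ is $G$-Lipschitz, then $\operatorname{Var}g(Z)\le\mathbb E\|\nabla g(Z)\|^2\le G^2$, and $\Pr[g(Z)>\mathbb Eg(Z)+Gt]\le e^{-t^2/2}$ for $t\ge0$.

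**(F2)** If a measurable set $A$ and its complement both have positive measure, then $x\mapsto\Phi^{-1}(\Pr[x+\sqrt\tau Z\in A])$ is $\tau^{-1/2}$-Lipschitz (Salman et al., 2019, Lemma 2).

**(F3)** The function $e^{z^2/2}\Phi(-z)=\int_0^\infty\Phi'(u)e^{-zu}\,du$ is decreasing. By Jensen's inequality, it is at least $\frac12e^{-z}$ for $z\ge0$.

**(F4)** For vectors $p,q$ and scalars $\lambda,\nu\ge0$, we have $\|\lambda p+\nu q\|^2\le(\lambda+\nu)(\lambda\|p\|^2+\nu\|q\|^2)$.

The map $\tilde h(x)=h(x_0+\sigma x)$ satisfies $\beta_1(\tilde h)=\sigma^2\beta_\sigma(h)$. It therefore suffices to prove Theorems 2 and 4 for $\sigma=1$ and $x_0=0$. By Minkowski's inequality, convolving $h$ with a probability measure does not increase $\omega_h$.

Call $\Omega:[0,1]\to(0,\infty)$ a *majorant* if it is continuous, nondecreasing and at least $\omega_h$. Put $\Lambda=(2\int_0^1\Omega^2)^{1/2}$. The majorants
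$$\Omega(\tau)=\delta+\frac1\delta\int_\tau^{\tau+\delta}\omega_h(\min(t,1))\,dt$$
have $\Lambda\to\beta_1(h)$ as $\delta\to0$. Given a majorant, define
$$a(\tau)=\Big(\frac12\int_0^\tau\Omega^2\Big)^{1/2},\qquad c(\tau)=\int_0^\tau\Big(\frac{\Omega(t)}{\sqrt t}+\frac{a(t)}t+\frac\Lambda{20}\Big)dt .$$

**Lemma 1.** *We have*
$$a'=\frac{\Omega^2}{4a},\qquad a(1)=\frac\Lambda2,\qquad \Omega(0)\sqrt{\tau/2}\le a(\tau)\le\frac{\Lambda\sqrt\tau}2,\qquad c(1)\le\frac{5\Lambda}2.$$

*Proof.* The two identities are immediate. Since $\Omega$ is nondecreasing,
$$\tau\,\Omega(0)^2\le\int_0^\tau\Omega^2\le\tau\Lambda^2/2.$$
This gives the bounds on $a$, and hence $\int_0^1a(t)/t\,dt\le\Lambda$.

Chebyshev's integral inequality for oppositely monotone functions gives
$$\int_0^1\Omega(t)t^{-1/2}dt\le2\int_0^1\Omega\le\sqrt2\,\Lambda.$$
Finally, $1+\sqrt2+\frac1{20}<\frac52$. ∎

## B Proof of Theorem 2

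The left inequality for $(h,z)$ is the right inequality for $(-h,-z)$. We prove the right one.

### B.1 Periodic Analytic Functions

First assume that $h$ is real analytic and periodic in every coordinate. The constant case is trivial, so assume also that $h$ is nonconstant. Its level sets then have measure zero. Let $G$ be its Lipschitz constant, and fix a majorant $\Omega$.

For $\tau\in(0,1]$, $x\in\mathbb R^d$ and $\theta\in(\min h,\max h)$, define
$$M=\mathbb E\,h(x+\sqrt\tau Z),\qquad S=\operatorname{sd}\big(h(x+\sqrt\tau Z)\big)>0,\qquad \zeta=\Phi^{-1}\big(\Pr[h(x+\sqrt\tau Z)\le\theta]\big).$$
These functions are smooth in $(\tau,x)$. Write $v=\nabla_xM$, $g=\nabla_xS$ and $b=\nabla_x\zeta$. The identity $\partial_eS=\operatorname{Cov}(\partial_eh,h)/S$ and (F2) give
$$\|g\|\le\Omega(\tau),\qquad\|b\|\le\tau^{-1/2}.\tag{6}$$

Set
$$Y=M+S\zeta+a(\tau)(\zeta^2+1)+c(\tau).$$
We claim that $\theta\le Y$ everywhere. Suppose instead that $F=\theta-Y$ is positive somewhere.

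**Step 1: $F$ attains its maximum.** If $\theta=M+G\sqrt\tau\,t$ with $t>0$, then (F1) and (F3) give
$$\tfrac12e^{-\zeta^2/2-|\zeta|}\le\Phi(-\zeta)\le e^{-t^2/2},$$
so $t\le|\zeta|+2$. Also $S\le G\sqrt\tau$. By Lemma 1,
$$F\le\sqrt\tau\,\Big(2G+2G|\zeta|-\frac{\Omega(0)}{\sqrt2}\zeta^2\Big).$$
On any set $\{F\ge\delta\}$ with $\delta>0$, it follows that $\tau$ is bounded away from zero and $|\zeta|$ is bounded.

The probability $\Phi(\zeta)$ is jointly continuous in $(\tau,x,\theta)$ up to the endpoints $\theta=\min h$ and $\theta=\max h$, where it equals $0$ and $1$. So $\{F\ge\delta\}$ is compact modulo periods. We now work at a maximizer of $F$.

**Step 2: optimality conditions.** Put $D=\partial Y/\partial\zeta=S+2a\zeta$. The function $\zeta$ is continuous and nondecreasing in $\theta$. If $D<0$, a small increase in $\theta$ would not increase $Y$, and so would increase $F$. Hence $D\ge0$.

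Let $\mathcal L=\frac12\Delta_x-\partial_\tau$, where $\Delta_x$ is the Laplacian. With $\theta$ fixed, our point minimizes $Y$ over $(0,1]\times\mathbb R^d$. Therefore
$$v+\zeta g+Db=0,\qquad\mathcal LY\ge0.\tag{7}$$

**Step 3: computing $\mathcal LY$.** The operator $\mathcal L$ annihilates $M$, $M^2+S^2$ and $\Phi(\zeta)$. It follows that
$$\mathcal LS=-\frac{\|v\|^2+\|g\|^2}{2S},\qquad\mathcal L\zeta=\frac\zeta2\|b\|^2 .$$
The product rule now gives
$$\mathcal LY=\underbrace{\frac\zeta2\Big(D\|b\|^2-\frac{\|v\|^2}S\Big)-\frac{\zeta\|g\|^2}{2S}}_{T}-a'(\zeta^2+1)+\big(\langle g,b\rangle+a\|b\|^2-c'\big).\tag{8}$$
By (6) and the definition of $c$, the last bracket is at most $-\Lambda/20$.

**Step 4: bounding $T$.** If $\zeta\ge0$, then $D>0$, and (7) reads
$$-Db=S\cdot\frac vS+2a\zeta\cdot\frac g{2a}.$$
By (F4), $D\|b\|^2\le\|v\|^2/S+\zeta\|g\|^2/(2a)$. Hence $T\le\zeta^2\|g\|^2/(4a)$.

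If $\zeta<0$, then $S=D+2a|\zeta|\ge2a|\zeta|$, and (7) reads
$$v=D\cdot(-b)+2a|\zeta|\cdot\frac g{2a}.$$
By (F4), $\|v\|^2/S\le D\|b\|^2+|\zeta|\,\|g\|^2/(2a)$. Hence
$$T\le\frac{\zeta^2\|g\|^2}{4a}+\frac{|\zeta|\,\|g\|^2}{2S}\le(\zeta^2+1)\frac{\|g\|^2}{4a}.$$

In both cases $T\le a'(\zeta^2+1)$, by (6) and Lemma 1. Then (8) gives $\mathcal LY<0$, which contradicts (7). This proves the claim.

Now take $\tau=1$, $x=0$, and a value $\theta$ for which $\zeta=z$. The claim and Lemma 1 give $\theta\le\mu+sz+\frac\Lambda2(z^2+6)$. Thus
$$\Pr\big[h(Z)\le\mu+sz+\tfrac\Lambda2(z^2+6)\big]\ge\Phi(z).$$
Letting $\Lambda\downarrow\beta_1(h)$ proves the theorem for such $h$.

### B.2 The General Case

Let $h$ be bounded and $G$-Lipschitz. In this subsection, constants in $O(\cdot)$ may depend on $h$ and $d$.

Put $\chi_n(x)=\min\{1,(2-\|x\|/n)_+\}$. For $t\le1$, the variable $\partial_e(\chi_nh)(x+\sqrt tZ)$ differs from $\chi_n(x)\,\partial_eh(x+\sqrt tZ)$ by at most $(G\|Z\|+\|h\|_\infty)/n$. So $\omega_{\chi_nh}\le\omega_h+O(1/n)$ on $(0,1]$.

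Next, sum the translates of $\chi_nh$ over the lattice $10n\mathbb Z^d$. A ball of radius $n$ meets the support of at most one translate. The gradients are uniformly bounded, and $\Pr[\|Z\|>n]\le d/n^2$. This step therefore adds only $O(1/n)$ to $\omega$.

Finally, convolve with $\mathcal N(0,n^{-2}I)$. We obtain periodic analytic functions $h_n$ that are uniformly bounded, converge pointwise to $h$, and satisfy $\beta_1(h_n)\le\beta_1(h)+O(1/n)$. The mean and standard deviation of $h_n(Z)$ converge to $\mu$ and $s$.

By Section B.1, $\Pr[h_n(Z)\le\theta_n]\ge\Phi(z)$ for a sequence $\theta_n\to\mu+sz+\Delta$. The reverse Fatou lemma completes the proof. ∎

## C Proofs for Weighted Ensembles

**Proof of Theorem 1.** By (3), $s_y=\sigma\|\nabla h_y\|_\sigma$ is the standard deviation of $h_y(x_0+\varepsilon)$.

Condition (4) says that $\mu_y+s_yz-\Delta>0$ at $z=-r_+/\sigma$, with $\Delta$ as in Theorem 2. That theorem and (F3) give
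$$\Pr[h_y(x_0+\varepsilon)\le0]\le\Phi(-r_+/\sigma)\le\frac{\Phi(-r/\sigma)}{C-1}.$$
A union bound over $y\ne y_0$ gives $R_\sigma\ge r$.

If (5) fails for some $y$, then $\mu_y+s_yz+\Delta<0$ at $z=-r/\sigma$. By continuity, the same holds at some $z>-r/\sigma$. Theorem 2 then gives $\Pr[h_y(x_0+\varepsilon)<0]>\Phi(-r/\sigma)$, so $R_\sigma<r$.

For $\beta$-smooth base models, $h_y$ is $2\beta$-smooth, so $L_y\le2\beta$. ∎

**Proof of Proposition 1.** The quotient $(h_y(x_0+\sigma Z)-h_y(x_0))/\sigma$ converges in $L^2$ to $\langle\nabla h_y(x_0),Z\rangle$. This gives the first two limits.

The error set $\{\min_yh_y<0\}$ is open, and the robust radius $\rho$ is its distance from $x_0$. Let $q_\sigma$ be the probability that $x_0+\varepsilon$ lies in this set.

- For $0<r<\rho$, we have $q_\sigma\le\Pr[\sigma\|Z\|\ge r]=\exp\big(-(r^2+o(1))/2\sigma^2\big)$.
- For $r>\rho$, the error set contains a small ball lying within distance $r$ of $x_0$. So $q_\sigma\ge\exp\big(-(r^2+o(1))/2\sigma^2\big)$.

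Since $\ln\Phi(-z)\sim-z^2/2$ as $z\to\infty$, we obtain $\max(R_\sigma,0)\to\rho$.

If (1) holds at $r$, it holds strictly at each $r'\in(0,r)$. Then (4) holds at $r'$ for all small $\sigma$, so $\rho\ge r'$. Conversely, if $\rho\ge r$, then $R_\sigma\ge r'$ for each $r'\in(0,r)$ and all small $\sigma$. Letting $\sigma\to0$ and then $r'\uparrow r$ in (5) gives (2). ∎

In the next two proofs, a positive multiple of any bounded function $h$ is the margin of a binary model. Such rescaling changes neither $R_\sigma$ nor the validity of our conditions.

**Proof of Proposition 2.** Take $\sigma=1$, $d=1$ and $x_0=0$. Let $h(x)=bx\pm x^2/2$ on $[-b/2,b/2]$. Outside this interval, let $h'$ fall to zero with slope of absolute value one. Then $h$ is bounded, nondecreasing and $1$-smooth.

As $b\to\infty$, we have $\mu=\pm\frac12+o(1)$ and $s=b+o(1)$. For large $b$, the unique $\Phi(z)$-quantile of $h(Z)$ is $bz\pm z^2/2$. Its difference from $\mu+sz$ tends to $\pm(z^2-1)/2$. This proves the first claim.

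For the second claim, take $z=-r$ with $r$ large. Add a constant to $h$ so that this quantile lies just above or just below zero. ∎

**Proof of Proposition 3.** Let
$$g_\theta(x)=\theta^2\sum_{i=1}^d\big(\cos(x_i/\theta)-\mathbb E\cos(Z_1/\theta)\big).$$
This function is bounded and $1$-smooth, with $\mathbb Eg_\theta(Z)=0$ and $\mathbb E\nabla g_\theta(Z)=0$.

For the first claim, take $h=d^{1/4}+g_1$. The central limit theorem gives $\Pr[h(Z)>0]\to\frac12$.

For the second, take $h=1+g_\theta$ with $\theta=d^{-1/3}$. Chebyshev's inequality gives $\Pr[h(Z)\le0]\le d\theta^4\to0$. On the other hand,
$$\mathbb E\|\nabla h(Z)\|\ge d^{-1/2}\,\mathbb E\|\nabla h(Z)\|_1\ge\theta\sqrt d\;\mathbb E\sin^2(Z_1/\theta)\to\infty .\qquad∎$$

**Proof of Corollary 1.** Let $M_\tau(x)=\mathbb Eh_y(x+\sqrt\tau Z)$. For unit vectors $e,e'$,
$$\partial_{e'}\partial_eM_\tau(x)=\tau^{-1/2}\operatorname{Cov}\big(\partial_eh_y(x+\sqrt\tau Z),\langle e',Z\rangle\big).$$
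For $\tau\le\sigma^2$, the function $M_{\sigma^2}$ is an average of translates of $M_\tau$. Hence $\tau\|\nabla^2M_{\sigma^2}\|^2\le\omega_{h_y}(\tau)^2$. Integrating over $\tau$ shows that $M_{\sigma^2}$ is $L_y$-smooth. Its infimum over the open ball of radius $r$ is therefore within $L_yr^2/2$ of $\mu_y-r\|\mathbb E\nabla h_y(x_0+\varepsilon)\|$.

Under the sufficient condition, apply Theorem 2 at any $x$ in the ball, with $z$ slightly below $-z_C$. It gives $\Pr[h_y(x+\varepsilon)\le0]<\frac1{2C-2}$ for each $y$. So $y_0$ has probability above $\frac12$ at $x$.

If the necessary condition fails for some $y$, apply Theorem 2 at a near-minimizer $x$, with $z$ slightly above $z_C$. It gives $\Pr[h_y(x+\varepsilon)\ge0]<\frac1{2C-2}\le\frac1C$. So $y_0$ is not a most probable class at $x$. ∎

## D Proofs for Arbitrary Protocols

### D.1 Proof of Theorem 4

First assume that $h$ is smooth, with bounded derivatives of all orders. Fix a majorant, and rescale $h$ and $\Omega$ so that $\Lambda=1$. Fix $\delta\in(0,\frac12]$.

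**Step 1: an adapted square root of the covariance.** Let $B$ be a Brownian motion in $\mathbb R^d$, and write $\tau=1-t$. Given the path up to time $t$, define:

- $M_t$ and $\Sigma_t$, the conditional mean and covariance of $h(B_1)$;
- $V_t\in\mathbb R^{K\times d}$, the conditional mean of the Jacobian of $h$ at $B_1$;
- $W_{i,t}\in\mathbb R^{K\times K}$, whose $(k,l)$ entry is the conditional covariance of $\partial_ih_k(B_1)$ and $h_l(B_1)$.

These processes are bounded. Since $M$ and $\Sigma+MM^\top$ are martingales, Itô's formula gives
$$dM=V\,dB,\qquad d\Sigma=\sum_i(W_i+W_i^\top)\,dB_i-VV^\top dt .$$

Starting from $Q_0=(\Sigma_0+\delta I)^{1/2}$, solve
$$dQ=\sum_iA_i\,dB_i-\tfrac12VU\,dt,\qquad A_i=W_iQ^{-\top},\quad U=V^\top Q^{-\top}.$$
The coefficients are locally Lipschitz on invertible matrices. While the solution exists, Itô's formula gives
$$Q_tQ_t^\top=\Sigma_t+\delta I+\int_0^t\sum_iA_iA_i^\top\,ds.\tag{9}$$
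So $\|Q^{-1}\|\le\delta^{-1/2}$. The coefficients thus stay bounded, and the solution exists on $[0,1]$.

Fix $k\in[K]$. Let $P\in\mathbb R^{d\times K}$ be the matrix whose $i$-th row is the $k$-th row of $A_i$. Take unit vectors $e\in\mathbb R^d$ and $q\in\mathbb R^K$. By (9), the variable $O=q^\top Q_t^{-1}h(B_1)$ has conditional variance at most one. In terms of conditional covariances,
$$e^\top Pq=\operatorname{Cov}\big(\partial_eh_k(B_1),O\big),\qquad e^\top Uq=\tau^{-1}\operatorname{Cov}\big(\langle e,B_1-B_t\rangle,O\big).$$
The Cauchy–Schwarz inequality now gives
$$\|P\|\le\Omega(\tau),\qquad\|U\|\le\tau^{-1/2}.\tag{10}$$

**Step 2: the Gaussian vector.** Solve $dJ=-\frac12JU^\top U\,dt$ with $J_0=I$, and put $m_t=\int_0^tJU^\top dB$. Let $\eta\sim\mathcal N(0,I_K)$ be independent of $B$, and set
$$\xi=m_1+J_1\eta .$$
We have $d(JJ^\top)=-d\langle m\rangle$. So for each $q$, the process $\exp\big(\mathrm i\langle q,m_t\rangle-\frac12\|J_t^\top q\|^2\big)$ is a bounded martingale. Comparing its expectations at times $0$ and $1$ shows that $\xi\sim\mathcal N(0,I_K)$. Hence
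$$\Gamma_\delta=M_0+Q_0\xi\sim\mathcal N(M_0,\Sigma_0+\delta I).$$

**Step 3: a supermartingale.** Fix a deterministic $g\in\mathbb R^K$, and define the adapted processes
$$\xi_t^g=J_t^{-1}(g-m_t),\qquad X_t^g=M_t+Q_t\xi_t^g .$$
Then $d\xi^g=\frac12U^\top U\xi^g\,dt-U^\top dB$. Because $QU^\top=V$, the terms of $dX^g$ that contain $V$ cancel. This leaves
$$dX_k^g=\langle P\xi^g,dB\rangle-\langle P,U\rangle_F\,dt,$$
where $\langle\cdot,\cdot\rangle_F$ is the Frobenius product.

Let $\gamma(t)=1-2a(1-t)$. By Lemma 1, $\gamma$ increases from $0$ to $1$, and $\gamma'=\Omega(\tau)^2/(1-\gamma)$. Fix a sign, and set
$$\Psi_t=\pm(X_t^g-X_0^g)_k-\tfrac{\gamma(t)}2\|\xi_t^g\|^2-\ln\det J_t .$$
Write $p=\pm P\xi^g$ and $u=U\xi^g$. We have
$$d\big(\tfrac12\|\xi^g\|^2\big)=\tfrac12\big(\|u\|^2+\|U\|_F^2\big)dt-\langle u,dB\rangle,\qquad d\ln\det J=-\tfrac12\|U\|_F^2\,dt .$$
The drift of $e^\Psi$, divided by $e^\Psi$, is therefore
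$$\tfrac12\Big(\|p+\gamma u\|^2-\gamma\|u\|^2-\gamma'\|\xi^g\|^2\Big)\mp\langle P,U\rangle_F+a(\tau)\|U\|_F^2 .$$

The first bracket is nonpositive, because (F4) and (10) give
$$\|p+\gamma u\|^2\le\frac{\|p\|^2}{1-\gamma}+\gamma\|u\|^2\le\gamma'\|\xi^g\|^2+\gamma\|u\|^2 .$$
The matrices $P$ and $U$ have rank at most $K$. By (10), the remaining two terms are at most $K\big(\Omega/\sqrt\tau+a/\tau\big)\le Kc'(\tau)$.

Thus $\exp\big(\Psi_t+Kc(1-t)\big)$ is a nonnegative local supermartingale on $[0,1)$. Since $\Psi_0=0$, Fatou's lemma and Lemma 1 give
$$\mathbb E\,e^{\Psi_1}\le e^{5K/2}.\tag{11}$$

**Step 4: conditioning on $\xi$.** Given $B$, the density of $\xi$ at $g$, relative to $\mathcal N(0,I_K)$, is
$$\exp\big(\tfrac12\|g\|^2-\tfrac12\|\xi_1^g\|^2\big)\big/\det J_1 .$$
At $g=\xi$ we have $X_0^g=\Gamma_\delta$ and $X_1^g=h(B_1)+Q_1\eta$. Put $E=h(B_1)+Q_1\eta-\Gamma_\delta$. By Bayes' formula, (11) says that
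$$\mathbb E\big[e^{\pm E_k}\mid\xi\big]\le\exp\big(\tfrac12\|\xi\|^2+\tfrac52K\big).$$
Markov's inequality and a union bound over coordinates and signs give, for $s\ge0$,
$$\Pr\big[\,2\|E\|_\infty>\|\xi\|^2+5K+2\ln(2K)+s\;\big|\;\xi\,\big]\le e^{-s/2}.$$

The right side is the tail of $\chi_2^2$. So $2\|E\|_\infty-5K-2\ln(2K)$ is stochastically dominated by $\chi^2_{K+2}$. By (F1), with probability at least $1-e^{-t^2/2}$,
$$2\|E\|_\infty\le\big(t+\sqrt{K+2}\big)^2+5K+2\ln(2K)\le t^2+4t\sqrt K+10K .$$

By (9), (10) and $\Sigma_1=0$, each row of $Q_1$ has squared norm at most $\delta+K\int_0^1\Omega^2=\delta+K/2\le K$. Hence, with probability at least $1-e^{-t^2/2}$,
$$2\|Q_1\eta\|_\infty\le2\sqrt K\,\|\eta\|\le2K+2t\sqrt K .$$
Adding the last two bounds gives
$$2\|h(B_1)-\Gamma_\delta\|_\infty\le t^2+6t\sqrt K+12K\le(t+4\sqrt K)^2$$
with probability at least $1-2e^{-t^2/2}$. Undoing the rescaling multiplies this bound by $\Lambda$.

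**Step 5: passing to the limit.** For general $h$, apply the above to Gaussian mollifications of $h$. These converge uniformly to $h$, and every majorant for $h$ is a majorant for them. Let the added covariance tend to zero, and let $\Lambda\to\beta_1(h)$.

The resulting couplings are tight, and any weak limit couples $H$ with $\Gamma$. For each $\lambda'>\frac12\beta_1(h)(t+4\sqrt K)^2$, the set $\{\|H-\Gamma\|_\infty>\lambda'\}$ is open, so its limiting probability is at most $2e^{-t^2/2}$. Letting $\lambda'$ decrease to the threshold completes the proof. ∎

### D.2 Proof of Theorem 3

Put $z=r/\sigma$ and $t=z+\sqrt{2\ln(4/\alpha)}$. By (F3),
$$2e^{-t^2/2}\le\tfrac\alpha2e^{-z^2/2-z}\le\alpha\,\Phi(-z).$$
By Theorem 4, $\|H-\Gamma\|_\infty\le\lambda$ outside an event of probability at most $\alpha\Phi(-z)$. When this bound holds, $\Gamma\in\mathcal A^{-\lambda}$ implies $H\in\mathcal A$, which in turn implies $\Gamma\in\mathcal A^{+\lambda}$.

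Both conditions follow, because $R_\sigma\ge r$ is equivalent to $\Pr[H\notin\mathcal A]\le\Phi(-z)$. ∎

## E Proof of Theorem 5

Put $S_y=\max_j\min_{y'\ne y}f_j^{y/y'}$. The inner minimum is the confidence gap of model $j$ if $y$ is its top class, and it is nonpositive otherwise. So the class predicted by MME maximizes $S_y$. Expanding the maxima and minima gives
$$\psi:=S_{y_0}-\max_{y\ne y_0}S_y=\min_{\mathsf s}\max_{g\in\mathcal H_{\mathsf s}}g .$$
MME predicts $y_0$ wherever $\psi>0$, and it does not wherever $\psi<0$.

For $\beta$-smooth base models, every $g\in\mathcal H_{\mathsf s}$ is $4\beta$-smooth. Therefore
$$\big|g(x_0+\delta)-g(x_0)-\langle\nabla g(x_0),\delta\rangle\big|\le2\beta\|\delta\|^2.\tag{12}$$

Under the sufficient condition, (12) shows that the chosen $g\in\mathcal H_{\mathsf s}$ is positive whenever $\|\delta\|<r$. Hence $\psi>0$ on the open ball.

Conversely, suppose that MME is $r$-robust. Then $\psi\ge0$ on the closed ball, by continuity. By (12), every scenario satisfies
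$$\min_{\|\delta\|\le r}\ \max_{g\in\mathcal H_{\mathsf s}}\big(g(x_0)+\langle\nabla g(x_0),\delta\rangle\big)\ge-2\beta r^2 .$$
The objective is affine in $\delta$ and in the convex weights of $g$, and both range over compact convex sets. The minimax theorem therefore gives a $g\in\mathcal H_{\mathsf s}$ with $g(x_0)-r\|\nabla g(x_0)\|\ge-2\beta r^2$. This is the necessary condition.

For the last statement, there are $n=N(C-1)^{N+1}$ scenarios. An error at $x_0+\varepsilon$ forces $\psi\le0$ there, so the chosen function of some scenario is nonpositive at that point. As in the proof of Theorem 1, each such event has probability at most $\Phi(-r_+/\sigma)\le\Phi(-r/\sigma)/n$. A union bound gives $R_\sigma\ge r$. ∎
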